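# Exponential and Stretched-Exponential Lower Bounds for Vector Dissipativity-Based Design of Biasing Attack Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deghat, Ugrinovskii, Shames and Langbort design distributed detectors of biasing attacks using linear matrix inequalities (LMIs) that certify vector dissipativity with quadratic storage functions. We show how much this certificate can lose. Suppose an attack direction generates an $r$-dimensional invariant subspace of the plant with no decaying modes. If $r=1$, or if all nodes use the same decay rate, the certificate loses a factor of at least $1+1/r$ in the squared $H_\infty$ level for each hop away from the sensors that see this subspace. In these cases it exists only if a certain graph matrix has spectral radius below $r/(r+1)$. The factor and the threshold are sharp for scalar plants with an integrator attack model. We then optimize the rates node by node on a directed path with $N$ nodes, one sensor, full-state messages and scalar attacks that excite only exponentially unstable modes. The best certified level is $\exp(\Theta(N^{1/r}))$, although the same detector architecture achieves $O(\sqrt N)$.

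## 1. Introduction

Cooperation lets a network of observers estimate a plant that its nodes cannot observe separately. It also lets one corrupted node bias the others. Deghat, Ugrinovskii, Shames and Langbort [1,2] counter this threat with a second network layer, which estimates each observer's error together with the injected bias. Its gains are computed from coupled LMIs, following the vector dissipativity approach of [3–5]. In that approach, each node's storage function must decay at a chosen rate, up to multiples of its neighbours' storage functions.

The LMIs are sufficient conditions, and the known necessary conditions are of detectability type; see [6] and [1, Theorem 4]. Remark 6 of [1] raises the question of how the network structure affects feasibility of the LMIs. Later work gives different sufficient conditions, both for resilient estimation [7] and for attack-free filtering [8]. To our knowledge, no lower bound on the conservatism of the design in [1] has been available.

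Two other limitations are related to ours. Peng and Liu [9] study conservatism caused by giving a distributed certificate incomplete model information, whereas our certificates may use the entire model. Seiler, Pant and Hedrick [10] prove that disturbances are amplified along strings of identical loops containing two integrators. We allow different gains at different nodes, so exponential amplification is avoidable, and yet the certificate still deteriorates.

This paper shows that the bias model itself obstructs vector dissipativity. Let $r$ be the dimension of the invariant subspace generated by an attack direction, and assume that this subspace has no decaying modes. For quadratic storage functions we obtain the following results.

(a) If $r=1$ or the decay rates are equal, then on every graph the squared certified level, multiplied by the total sensor strength, is at least $\sum_i(1+1/r)^{d_i}$. Here $d_i$ is the distance from the relevant sensors to node $i$.

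(b) Under the same assumptions, feasibility requires a spectral condition on the graph. For scalar plants with an integrator attack model the condition is also sufficient. On a complete graph it then requires sensors at half of the nodes, although one sensor suffices for a detector to exist.

(c) With freely chosen rates, the best certified level on a directed path is $\exp(\Theta(N^{1/r}))$. This assumes one sensor, full-state messages, and scalar attacks exciting only exponentially unstable modes.

The proofs associate with each certificate a control system that runs backwards in time and is sampled at random, once per hop. Randomly sampled systems are a classical subject [11], and convex stabilization conditions for Poisson sampling are given in [12]. For (c) we need a contraction estimate that is uniform over sequences of unequal sampling rates. The trace identity behind (a) and (b) is akin to the signal-to-noise bound of [13].

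Sections 2 and 3 describe the design method and the levels to be compared. Section 4 proves the general lower bound, and Section 5 establishes its sharpness. Section 6 treats node-dependent rates. Examples and conclusions follow in Sections 7 and 8. The longer proofs of auxiliary results are in the Appendix.

*Notation.* The symbols $'$ and $^*$ denote the transpose and the conjugate transpose, $\|\cdot\|$ is the Euclidean or induced norm, and $\mathsf E$ is expectation. The spectral radius is $\rho(\cdot)$, taken as zero for an empty matrix. Real quadratic forms are extended to complex vectors as Hermitian forms, which preserves inequalities between them. Unsubscripted $c$ and $C$ are positive constants that may change between lines and do not depend on $N$ or $\gamma$.

## 2. Background: Distributed detection of biasing attacks

Consider a directed graph on $\{1,\dots,N\}$ without self-loops. Node $i$ receives messages from the set $\mathbf V_i$ and has in-degree $p_i$ and out-degree $q_i$. Put $\mathbf a_{ij}=1$ if $j\in\mathbf V_i$, and $\mathbf a_{ij}=0$ otherwise.

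The plant is $\dot x=Ax+B\xi$. Node $i$ measures $C_ix+\xi_i$ and transmits $H\hat x_i$. As in the example of [1], plant and measurement disturbances are separate; we absorb the scaling of the latter into $C_i$. An attacker adds $Ff_i$ to the equation for $\hat x_i$. The attack is modelled as
$$
f_i=\Upsilon\epsilon_i-\nu_i,\qquad \dot\epsilon_i=\Omega\epsilon_i+\Gamma\nu_i,\qquad \nu_i\in L_2[0,\infty).
$$

We use the same model at every node. We assume that $(\Omega,\Upsilon)$ is observable and that the model generates all constant biases: for every $f$ there is a $\delta$ with $\Omega\delta=0$ and $\Upsilon\delta=f$. The model in the example of [1] has these properties. So does the *integrator model* $\Omega=0$, $\Upsilon=I$, $\Gamma=-I$.

The detector of [1] estimates $x-\hat x_i$ and $\epsilon_i$, with errors $z_i$ and $\delta_i$. The vector $\mu_i=[z_i'\ \delta_i']'$ satisfies
$$
\dot\mu_i=\mathbf A\mu_i+\mathbf B\begin{bmatrix}\xi\\ \nu_i\end{bmatrix}-\mathbf L_i(C_iz_i+\xi_i)+\mathbf K_i\sum_{j\in\mathbf V_i}H(z_j-z_i),\tag{1}
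$$
where the gains $\mathbf L_i,\mathbf K_i$ are free and
$$
\mathbf A=\begin{bmatrix}A&-F\Upsilon\\0&\Omega\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}B&F\\0&\Gamma\end{bmatrix}.
$$

Let $\mathbf w_i=[\xi'\ \xi_i'\ \nu_i']'$. The design uses storage functions $V_i=\mu_i'\mathbf X_i\mu_i$ with $\mathbf X_i>0$, weights $\mathbf Q_i=\mathrm{diag}(\tilde Q_i,\check Q_i)\ge0$, and constants $\alpha_i,\pi_i>0$ with $q_i\pi_i<2\alpha_i$. It requires that, for all values of the states and disturbances,
$$
\dot V_i+2\alpha_iV_i+\mu_i'\mathbf Q_i\mu_i\le\sum_{j\in\mathbf V_i}\pi_jV_j+\gamma^2\|\mathbf w_i\|^2.\tag{2}
$$

After a Schur complement, the LMIs of [1, Lemma 2] in the variables $\mathbf X_i,\mathbf M_i$ state that
$$
\begin{aligned}
&2\mu_i'\mathbf X_i(\mathbf A+\alpha_iI)\mu_i+2\mu_i'\mathbf M_i\sum_{j\in\mathbf V_i}H(z_i-z_j)+\mu_i'\mathbf Q_i\mu_i\\
&\qquad-\gamma^2\|C_iz_i\|^2+\gamma^{-2}\|\mathbf B'\mathbf X_i\mu_i\|^2<\sum_{j\in\mathbf V_i}\pi_jV_j
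\end{aligned}\tag{3}
$$
whenever the states involved are not all zero. They imply (2) with $\mathbf K_i=-\mathbf X_i^{-1}\mathbf M_i$ and $\mathbf L_i=\gamma^2\mathbf X_i^{-1}[C_i\ 0]'$.

## 3. Problem formulation

### 3.1. Certified and achievable levels

We measure errors with unit weights. Let $\gamma_{\rm opt}$ be the infimum of those $\gamma$ for which some gains make (1) internally stable and ensure, from zero initial states,
$$
\int_0^\infty\sum_i\|\mu_i\|^2dt\le\gamma^2\int_0^\infty\sum_i\|\mathbf w_i\|^2dt.
$$
Summing (2) over the nodes establishes these properties provided that
$$
\mathbf Q_i+(2\alpha_i-q_i\pi_i)\mathbf X_i\ge I\qquad\text{for all }i.\tag{4}
$$
The left side of (4) dominates the weights guaranteed in [1, Lemma 1].

A *certificate of level $\gamma$* is a choice of gains, storage functions, weights and constants satisfying (2) and (4). Any solution of (2) becomes a certificate when $\mathbf X_i$, $\mathbf Q_i$ and $\gamma^2$ are multiplied by a large constant.

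Let $\gamma_{\rm VD}$ be the infimum of the certified levels. Let $\gamma_{\rm LMI}$ be the infimum of those $\gamma$ for which (3) is feasible with $\mathbf Q_i=I$ and some admissible $\alpha_i,\pi_i$. With $\inf\emptyset=\infty$,
$$
\gamma_{\rm opt}\le\gamma_{\rm VD}\le\gamma_{\rm LMI}.
$$

**Problem 1.** Determine when $\gamma_{\rm VD}$ and $\gamma_{\rm LMI}$ are finite, and by how much they can exceed $\gamma_{\rm opt}$.

Our benchmark comes from a standard choice of coupling gains; cf. [14]. A proof is included in the Appendix.

**Proposition 1.** *Suppose $(\mathbf A,[H\ 0])$ is detectable, and every node is reachable from a set $\mathbf D$ of nodes $k$ at which $(\mathbf A,[C_k\ 0])$ is detectable. Then $\gamma_{\rm opt}^2\le CN$, where $C$ depends only on $\mathbf A$, $\mathbf B$, $H$ and the distinct matrices $C_k$, $k\in\mathbf D$.*

### 3.2. Attack directions and blind nodes

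Fix a nonzero, possibly complex, vector $v$ in the column space of $F$. Define
$$
\mathcal R=\mathrm{span}\{v,Av,A^2v,\dots\},\qquad r=\dim\mathcal R.
$$
Throughout, **the eigenvalues of $A|_{\mathcal R}$ are assumed to have nonnegative real parts**. When $F=I$, as in [2], every eigenvector of a non-decaying mode qualifies and gives $r=1$.

Let $\sigma_i=\|C_i|_{\mathcal R}\|^2$ be the strength of sensor $i$ on $\mathcal R$. The nodes in $\mathbf S=\{i:\sigma_i=0\}$ are called *blind*. Let $d_i$ be the length of a shortest directed path from a non-blind node to $i$.

Choose $\delta^0$ with $\Omega\delta^0=0$ and $F\Upsilon\delta^0=v$. For $y\in\mathcal R$ and a scalar constant $f$, let $y(t)$ solve
$$
\dot y(t)=-Ay(t)+vf,\qquad y(0)=y.\tag{5}
$$
Then $\mu(t)=(y(t),f\delta^0)$ solves $\dot\mu=-\mathbf A\mu$. Thus (5) describes an uncorrected error under a constant bias, in reverse time.

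## 4. A lower bound for vector dissipativity-based designs

Given a certificate, put $W_i(y)=\min_\delta V_i(y,\delta)$. Let $\tau_i$ be independent exponential random variables with means $h_i=1/(2\alpha_i)$. We first eliminate the gains.

**Lemma 1.** *Let $\mu(t)$ be as in Section 3.2, and let real numbers $t_j$ satisfy $\sum_{j\in\mathbf V_i}t_j=p_i$. Then*
$$
2\alpha_iV_i(\mu(0))+\mathsf E\,\mu(\tau_i)^*\mathbf Q_i\mu(\tau_i)\le\mathsf E\Big[\sum_{j\in\mathbf V_i}t_j^2\pi_jW_j(y(\tau_i))+\gamma^2\sigma_i\|y(\tau_i)\|^2\Big].\tag{6}
$$

*Proof.* In (2), take $\mu_i=\mu(t)$ and $z_j=t_jy(t)$, and choose $\delta_j$ to minimize $V_j$. Take $\xi=0$, $\nu_i=0$ and $\xi_i=-C_iy(t)$. Both gains in (1) then multiply zero, so $\dot V_i$ equals $-\frac{d}{dt}V_i(\mu(t))$. Multiply by $2\alpha_ie^{-2\alpha_it}$ and integrate over $[0,\infty)$. The boundary term at infinity vanishes because $y(t)$ grows at most polynomially. $\Box$

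The bias $f$ is free, and we can use it as a control to make the right side of (6) small. The next lemma, proved in the Appendix, gives a reduction that is uniform in the sampling rate.

**Lemma 2.** *For every $h>0$ there are a linear functional $k$ on $\mathcal R$, a matrix $Z\ge0$ supported on $\mathcal R$ with $\operatorname{tr}Z=1$, and a number $\lambda\in(0,r/(r+1)]$ with the following property. If $\mathsf E\,yy^*=Z$, $f=ky$, and $\tau$ is an independent exponential variable with mean $h$, then $\mathsf E\,y(\tau)y(\tau)^*=\lambda Z$.*

**Theorem 1.** *Suppose a certificate of level $\gamma$ exists, and either $r=1$ or $\alpha_1=\dots=\alpha_N$. Then the following statements hold.*

*(i) All distances $d_i$ are finite, and*
$$
\gamma^2\sum_{i=1}^N\sigma_i\ \ge\ \sum_{i=1}^N\Big(1+\frac1r\Big)^{d_i}.\tag{7}
$$

*(ii) Every blind node has $p_i\ge1$, and*
$$
\rho(\Pi)<\frac r{r+1},\qquad\text{where }\ \Pi=\Big[\frac{q_i\mathbf a_{ij}}{p_i^2}\Big]_{i,j\in\mathbf S}.\tag{8}
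$$

*Proof.* Apply Lemma 2 with $h=h_i$ to obtain $k_i$ and $\lambda_i$. In both cases of the theorem one matrix $Z$ serves all nodes, since for $r=1$ there is only one candidate. Let $\mathsf E\,yy^*=Z$, put $g_i=\pi_i\mathsf E\,W_i(y)>0$, and average (6) with $f=k_iy$.

The right side becomes $\lambda_i(\sum_jt_j^2g_j+\gamma^2\sigma_i)$. On the left, $\mathbf Q_i$ is block diagonal, the second block of $\mu(t)$ is constant, and $\lambda_i<1$. Hence
$$
\mathsf E\,\mu(\tau_i)^*\mathbf Q_i\mu(\tau_i)\ge\lambda_i\,\mathsf E\,\mu(0)^*\mathbf Q_i\mu(0).
$$
By (4), the left side is therefore at least $q_ig_i+\lambda_i$. With $\kappa=1+1/r\le1/\lambda_i$, we obtain
$$
\kappa q_ig_i+1\le\sum_{j\in\mathbf V_i}t_j^2g_j+\gamma^2\sigma_i.\tag{9}
$$

To prove (i), take $t_j=1$, fix an integer $d\ge0$, multiply (9) by $\kappa^{\min(d_i,d)}$ and sum over $i$. Since $d_i\le d_j+1$ for $j\in\mathbf V_i$, the coefficient of each $g_j$ on the right does not exceed its coefficient on the left. Also, $d_i=0$ whenever $\sigma_i>0$. Thus $\sum_i\kappa^{\min(d_i,d)}\le\gamma^2\sum_i\sigma_i$, and we let $d\to\infty$.

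To prove (ii), let $i\in\mathbf S$. Inequality (9) excludes $p_i=0$. The choice $t_j=p_ig_j^{-1}/\sum_{l\in\mathbf V_i}g_l^{-1}$ gives
$$
\kappa\,\frac{q_i}{p_i^2}\sum_{j\in\mathbf V_i}g_j^{-1}<g_i^{-1}.
$$
So $\kappa\Pi$ strictly decreases every entry of the positive vector $(g_i^{-1})_{i\in\mathbf S}$, which implies $\kappa\rho(\Pi)<1$. $\Box$

**Remark 1.** Enlarging the detector does not remove the obstruction. Suppose it has any order, is driven by the two innovations used in [1] and by the neighbours' detector states, and has an equilibrium with zero output at the origin. If the storage functions are quadratic and satisfy (2) and (4) when all detector states are zero, the proof of Lemma 1 is unchanged.

## 5. Feasibility of the LMIs and relation to the network topology

We now construct solutions of (3). The following lemma accounts for the disturbances.

**Lemma 3.** *Let $0<\varepsilon\le1$, $I\le\mathbf X_i\le\beta I$ and $q_i\pi_i<2\alpha_i$. Suppose that, for all $i$ and all states,*
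$$
2\mu_i'\mathbf X_i(\mathbf A+\alpha_iI)\mu_i+2\mu_i'\mathbf M_i\sum_{j\in\mathbf V_i}H(z_i-z_j)+\varepsilon V_i\le\sum_{j\in\mathbf V_i}\pi_jV_j+\beta\|C_iz_i\|^2.\tag{10}
$$
*Then $\gamma_{\rm LMI}^2\le9(1+\|\mathbf B\|^2)\beta/\varepsilon^2$.*

*Proof.* Let $\gamma^2$ equal this bound, so that $\gamma^2\ge3\beta/\varepsilon$. Multiply all $\mathbf X_i,\mathbf M_i$ by $3/\varepsilon$. In terms of the original storage functions, the margin in (10) becomes $3V_i$. Each of the terms $\|\mu_i\|^2$ and $\gamma^{-2}(3/\varepsilon)^2\|\mathbf B'\mathbf X_i\mu_i\|^2$ is at most $V_i$. The remaining margin, together with a small increase of every $\pi_j$, makes (3) strict. $\Box$

We use two kinds of nodes. At a *sensing node*, $(\mathbf A,[C_i\ 0])$ is detectable. A Lyapunov matrix for a stabilizing output injection then gives $\mathbf X^0>0$ and $\alpha^0>0$ with
$$
2\mu'\mathbf X^0(\mathbf A+2\alpha^0I)\mu\le C\|C_iz\|^2.
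$$
We take $\mathbf M_i=0$, $\alpha_i=\alpha^0$, $\pi_i=\alpha^0/(q_i+1)$ and $\mathbf X_i=s\mathbf X^0$, with $s>0$ at our disposal. Inequality (10) holds for $\varepsilon\le2\alpha^0$ and $\beta\ge Cs$.

*Relay nodes* are described by the next lemma. Let $m=\dim\mu$, and let $\mathcal S$ be the space of scalar solutions of the differential equation whose characteristic polynomial is that of $\mathbf A$. Write $\|\varphi\|_h^2=\mathsf E|\varphi(-\tau)|^2$, where $\tau$ is exponential with mean $h$.

**Lemma 4.** *Let $H=I$ and let $F$ be a single nonzero column. There are $h_0\in(0,1]$ and $D\ge2$ such that the following statements hold for $0<h\le h_0$.*

*(i) Every $\varphi\in\mathcal S$ satisfies*
$$
\sum_{l=0}^{m-1}h^{2l}|\varphi^{(l)}(0)|^2\le D\|\varphi\|_h^2.\tag{11}
$$

*(ii) Let $R>0$, let $z(t)$ be the first block of $e^{\mathbf At}\mu$, and define*
$$
V_i(\mu)=h\,\mathsf E\,z(-\tau)'Rz(-\tau),\qquad\mathbf M_i=-\frac1{p_i}\begin{bmatrix}R\\0\end{bmatrix}.\tag{12}
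$$
*Then $ch^{2m-1}\lambda_{\min}(R)I\le\mathbf X_i\le C\|R\|I$. With $\bar z=p_i^{-1}\sum_{j\in\mathbf V_i}z_j$,*
$$
2\mu_i'\mathbf X_i\mathbf A\mu_i+2\mu_i'\mathbf M_i\sum_{j\in\mathbf V_i}(z_i-z_j)+h^{-1}V_i\le\bar z'R\bar z.\tag{13}
$$

*Proof.* The function $t\mapsto\varphi(-ht)$ solves a monic differential equation of order $m$ whose lower coefficients tend to zero with $h$. For the weight $e^{-t}$ on $[0,\infty)$, the Gram matrix of its fundamental solutions therefore converges to that of $t^l/l!$, $0\le l<m$. The limit is positive definite, which proves (i).

The pair $(\mathbf A,[I\ 0])$ is observable, so $z(0),\dots,z^{(m-1)}(0)$ determine $\mu$. Applying (11) to the components of $z(t)$ gives the lower bound on $\mathbf X_i$. The upper bound holds once $4h_0\|\mathbf A\|\le1$. Integration by parts gives $2\mu_i'\mathbf X_i\mathbf A\mu_i+h^{-1}V_i=z_i'Rz_i$. Hence the left side of (13) equals $2z_i'R\bar z-z_i'Rz_i\le\bar z'R\bar z$. $\Box$

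**Theorem 2.** *Consider a scalar plant with $A=a\ge0$, $F=H=1$ and the integrator attack model.*

*(i) On any graph, the following are equivalent: $\gamma_{\rm LMI}<\infty$; $\gamma_{\rm VD}<\infty$; every blind node has $p_i\ge1$ and $\rho(\Pi)<1/2$.*

*(ii) On the path $1\to2\to\dots\to N$ with $C_1=1$ and $C_i=0$ for $i\ge2$,*
$$
2^N-1\le\gamma_{\rm VD}^2\le\gamma_{\rm LMI}^2=O(N^32^N).
$$

*Proof.* Theorem 1 gives necessity in (i) and the lower bound in (ii).

For sufficiency, choose $\kappa>2$ with $\kappa\rho(\Pi)<1$. Define $(x_i)_{i\in\mathbf S}=(I-\kappa\Pi)^{-1}\mathbf 1$, and take $x_i>0$ sufficiently small for $i\notin\mathbf S$. Then
$$
\kappa\,\frac{q_i}{p_i^2}\sum_{j\in\mathbf V_i}x_j\le x_i,\qquad i\in\mathbf S.\tag{14}
$$
Choose $h\le h_0$ with $2+2ah<\kappa(1-h)$. At each blind node use (12) with $R_i=p_i^2/\sum_{j\in\mathbf V_i}x_j$. Minimization over $\delta_i$ gives
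$$
V_i\ge\frac{hR_i}{2+2ah}\,z_i^2;
$$
this is the scalar case of identity (22) in the Appendix. Set
$$
2\alpha_i=h^{-1}-1,\qquad\pi_i=\frac{2+2ah}{hR_ix_i}.
$$
Then $\pi_iV_i\ge z_i^2/x_i$, and (14) gives $q_i\pi_i\le(2+2ah)/(\kappa h)<2\alpha_i$.

Every other node is a sensing node, and we scale its storage function so that $\pi_iV_i\ge z_i^2/x_i$ there too. By the Cauchy–Schwarz inequality,
$$
R_i\bar z^2\le\sum_{j\in\mathbf V_i}z_j^2/x_j\le\sum_{j\in\mathbf V_i}\pi_jV_j.
$$
Thus (13) implies (10), and Lemma 3 applies after a common rescaling. This proves (i).

For (ii), let $N$ be large and take $h=1/N$, $\kappa=(2+2ah)/(1-h)^2$ and $x_i=\kappa^{i-N}$. These satisfy (14), and $\kappa^N\le C2^N$. By Lemma 4, $cN^{-3}I\le\mathbf X_i\le C2^NI$. After rescaling, Lemma 3 applies with a constant $\varepsilon$ and $\beta=CN^32^N$. $\Box$

**Remark 2.** The factor $2$ is caused by the attack model. If $\delta_i$ is omitted, the same construction has $1+2ah$ in place of $2+2ah$ and succeeds whenever $\rho(\Pi)<1$. This holds on every strongly connected graph with $p_i=q_i$ and at least one sensor.

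## 6. Node-dependent decay rates

For $r\ge2$, Theorem 1 assumes equal rates. The next theorem shows that this assumption cannot be dropped, and determines how much unequal rates can gain on a path. Its lower bound rests on the following lemma, which is proved in the Appendix.

**Lemma 5.** *Suppose all eigenvalues of $A|_{\mathcal R}$ have positive real parts. There are $c,C>0$, depending only on $(A,v)$, with the following property. Let $L\ge1$, and run (5) over $K$ consecutive intervals whose lengths are independent exponential variables with given means, each at least $e^{-L}$. For every initial state $y$ there is an input, constant on each interval and determined by the lengths of the earlier intervals, such that*
$$
\mathsf E\|y_{\rm final}\|^2\le C\exp\big(-cK/L^{r-1}\big)\|y\|^2.
$$

**Theorem 3.** *Consider the path $1\to2\to\dots\to N$ with $H=I$. Suppose $(\mathbf A,[C_1\ 0])$ is detectable and $C_i=0$ for $i\ge2$. Let $F=v$ be a single column, and let all eigenvalues of $A|_{\mathcal R}$ have positive real parts. Then, for all sufficiently large $N$,*
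$$
\exp\big(cN^{1/r}\big)\le\gamma_{\rm VD}\le\gamma_{\rm LMI}\le\exp\big(CN^{1/r}\big),\qquad\text{whereas}\quad\gamma_{\rm opt}\le C\sqrt N.
$$

*Proof.* The bound on $\gamma_{\rm opt}$ is Proposition 1.

*Lower bound.* Take a certificate of level $\gamma$. We may increase the level so that $\gamma\ge1$. For $i<N$ put $U_i=\pi_iW_i$, and note that $\pi_i<2\alpha_i$. By Lemma 1, for every $y\in\mathcal R$ and every $f$,
$$
U_i(y)\le\mathsf E\,U_{i-1}(y(\tau_i)),\qquad2\le i<N.\tag{15}
$$
Similarly, $U_1(y)\le\gamma^2\sigma_1\mathsf E\|y(\tau_1)\|^2$. The flow $e^{-At}$ is uniformly bounded on $\mathcal R$ for $t\ge0$. Iterating with $f=0$ therefore gives
$$
U_i(y)\le C\gamma^2\|y\|^2,\qquad i<N.\tag{16}
$$

Next apply Lemma 1 with $y=0$ and $f=1$, and denote the resulting solution of (5) by $y^0(t)$. Here $\mu(\tau_i)^*\mathbf Q_i\mu(\tau_i)\ge\mu(0)^*\mathbf Q_i\mu(0)$, so (4) yields
$$
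\|\delta^0\|^2\le\mathsf E\,U_{i-1}(y^0(\tau_i)),\qquad2\le i\le N.\tag{17}
$$
Since $\|y^0(t)\|\le C\min(t,1)$, inequalities (16) and (17) imply $h_i\ge c/\gamma$ for $i\ge2$. Thus $h_i\ge e^{-L}$ with $L=C(1+\ln\gamma)\ge1$.

Start (5) at $y^0(\tau_N)$ and run it over the intervals $\tau_{N-1},\dots,\tau_2$, using the input from Lemma 5. Apply (17) at $i=N$, then (15) conditionally on each interval in turn, and finally (16) at $i=1$. The result is
$$
\|\delta^0\|^2\le C\gamma^2\exp\big(-c(N-2)/L^{r-1}\big).
$$
Hence $N\le C(1+\ln\gamma)^r$, as required.

*Upper bound.* The rates will follow an $r$-digit counter. Most nodes are very fast, and their loss falls on one coordinate only. Occasionally a slower node restores the weight of that coordinate at the expense of the preceding one.

Choose a row vector $\ell$ with $\ell A^lF=0$ for $0\le l<r-1$ and $\ell A^{r-1}F=1$. Choose $J$ of full row rank with kernel $\mathcal R$, so that $JA=A_uJ$ for some $A_u$. If $\mathcal R$ is the whole space, omit $J$. The map
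$$
z\mapsto(\ell z,\ell Az,\dots,\ell A^{r-1}z,Jz)
$$
is invertible. Along $e^{\mathbf At}\mu$, the function $u=\ell z$ and all its derivatives lie in $\mathcal S$, and $u^{(l)}=\ell A^lz$ for $l<r$. Also, $\frac d{dt}Jz=A_uJz$.

Take $h_0$ and $D$ from Lemma 4, with $h_0$ reduced so that $2h_0\|A_u\|\le1$. Put
$$
\eta=1/N,\qquad b=\lceil N^{1/r}\rceil,\qquad\bar h_j=h_0\big(\eta D^{-b/2}\big)^j\quad(1\le j\le r).
$$
For $0\le k<N$, let $k_1,\dots,k_r$ be the base-$b$ digits of $k$, most significant first. Define
$$
\omega_j(k)=\bar h_1^2\cdots\bar h_{j-1}^2\,D^{-(k_1+\dots+k_j)},\qquad z'R_kz=\sum_{j=1}^r\omega_j(k)\,|\ell A^{j-1}z|^2+\|Jz\|^2.
$$
For $k\le N-2$, let $j$ be the position of the digit that increases on passing from $k$ to $k+1$. Let $\tau$ have mean $h=\bar h_j$. We claim that
$$
z(0)'R_{k+1}z(0)\le(1+3\eta)\,\mathsf E\,z(-\tau)'R_kz(-\tau).\tag{18}
$$

Write $\omega_l=\omega_l(k)$, and estimate the terms on the left in three groups.

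For $l<j$, we have $\omega_l(k+1)=\omega_l$ and $h^2\omega_l\le\bar h_{l+1}^2\omega_l\le\eta^2\omega_{l+1}$. The identity $\varphi(0)=\mathsf E[\varphi(-\tau)+h\dot\varphi(-\tau)]$ and Young's inequality give
$$
\omega_l|u^{(l-1)}(0)|^2\le(1+\eta)\,\omega_l\|u^{(l-1)}\|_h^2+2\eta\,\omega_{l+1}\|u^{(l)}\|_h^2.
$$

For $l\ge j$, we have $\omega_l(k+1)\le D^{-1}\omega_jh^{2(l-j)}$. Applying (11) to $u^{(j-1)}$ gives
$$
\sum_{l=j}^r\omega_l(k+1)|u^{(l-1)}(0)|^2\le\omega_j\|u^{(j-1)}\|_h^2.
$$

Finally, $\|Jz(-t)\|\ge e^{-\|A_u\|t}\|Jz(0)\|$ and $h\le\eta h_0$, so $\|Jz(0)\|^2\le(1+\eta)\,\mathsf E\|Jz(-\tau)\|^2$. Adding these estimates proves (18).

At node $i=k+2$, use (12) with this $h$ and with $R=(1+\eta)^{-5k}R_k$. Set
$$
2\alpha_i=\frac1{(1+\eta)h},\qquad\pi_i=\frac1{(1+\eta)^2h}.
$$
Then $\pi_i<2\alpha_i$ and $h^{-1}-2\alpha_i\ge1/2$. By (18) and $1+3\eta\le(1+\eta)^3$,
$$
\pi_iV_i\ge(1+\eta)^{-5(k+1)}z_i'R_{k+1}z_i.
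$$
The right side is exactly the right side of (13) at node $i+1$. At node 1, use the sensing construction with a fixed scale for which $\pi_1V_1\ge z_1'R_0z_1$. Thus (10) holds at every node with a constant $\varepsilon$.

Since $\ln N\le rb$, all $\bar h_j$ and $\omega_j(k)$ lie between $e^{-Cb}$ and $1$. Also $(1+\eta)^{-5k}\ge e^{-5}$. Lemma 4 gives $e^{-Cb}I\le\mathbf X_i\le CI$. After rescaling, Lemma 3 yields $\gamma_{\rm LMI}\le e^{Cb}$. $\Box$

**Remark 3.** The lower bounds concern the level that (2) can certify. A particular detector obtained from (3) may perform better than its certificate. The bounds do not apply to conditions of a different form, such as those in [7].

## 7. Examples

Take the scalar plant of Theorem 2. On a strongly connected graph, one sensor suffices for a detector to exist, by Proposition 1. The LMIs can require many more.

On a two-way ring, $\Pi$ is half the adjacency matrix of the blind subgraph. The LMIs are therefore feasible exactly when no two blind nodes are adjacent. On a complete graph with $\mathbf S\ne\emptyset$, we have $\rho(\Pi)=(|\mathbf S|-1)/(N-1)$. There the LMIs are feasible exactly when at least half of the nodes have sensors.

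Three nodes suffice to exhibit the gap. On the complete graph with $a=0$, $C_1=1$ and $C_2=C_3=0$, we have $\rho(\Pi)=1/2$. Thus (2) has no solution for any gains, rates or level. Yet the gains
$$
\mathbf L_1=\mathbf K_2=\mathbf K_3=\begin{bmatrix}2\\-1\end{bmatrix},\qquad\mathbf K_1=\mathbf L_2=\mathbf L_3=0
$$
give (1) the Hurwitz characteristic polynomial $(s+1)^4(s^2+6s+3)$.

These results are consistent with the feasible six-node example in [1]. In that example $C_iF\ne0$ at every node, so no node is blind.

## 8. Conclusion

We have shown that the guarantees of [1] can be improved by an unbounded factor without changing the detector architecture, but not within its certificate. On the paths of Theorem 3, the achievable level is $O(\sqrt N)$. The best level certified by (2), over all gains, quadratic storage functions and rates, is $\exp(\Theta(N^{1/r}))$. For scalar plants with an integrator attack model, we have also found exactly the graphs on which a certificate exists.

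When $r\ge2$, our lower bound for unequal rates covers only paths and exponentially unstable modes. General graphs and imaginary-axis modes remain open in that case.

## Appendix

### A.1. Proof of Proposition 1

Detectability gives $\mathbf X>0$ and $\bar c>0$ such that, for all $\mu$ and $w$,
$$
2\mu'\mathbf X(\mathbf A\mu+\mathbf Bw)+\|\mu\|^2\le\bar c\|Hz\|^2+\bar c\|w\|^2.
$$
For $i\notin\mathbf D$, take $V_i=\mu_i'\mathbf X\mu_i$, $\mathbf L_i=0$ and $\mathbf K_i=\theta_i\mathbf X^{-1}[H\ 0]'$ with $\theta_i\ge0$. Then
$$
\dot V_i+\|\mu_i\|^2\le\bar c\|Hz_i\|^2+\bar c\|\mathbf w_i\|^2+\theta_i\sum_{j\in\mathbf V_i}\big(\|Hz_j\|^2-\|Hz_i\|^2\big).\tag{19}
$$
By reachability, the Laplacian restricted to the complement of $\mathbf D$ is a nonsingular M-matrix. Hence the equations
$$
p_i\theta_i-\sum_{l\notin\mathbf D}\mathbf a_{li}\theta_l=\bar c,\qquad i\notin\mathbf D,
$$
have a nonnegative solution. Their sum gives $\sum_{i\notin\mathbf D}\theta_i|\mathbf V_i\cap\mathbf D|\le\bar cN$. Summing (19), we obtain
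$$
\sum_{i\notin\mathbf D}\big(\dot V_i+\|\mu_i\|^2\big)\le\bar c\sum_{i\notin\mathbf D}\|\mathbf w_i\|^2+\bar cN\sum_{k\in\mathbf D}\|Hz_k\|^2.
$$
For $k\in\mathbf D$, take $\mathbf K_k=0$ and a stabilizing $\mathbf L_k$. Some positive definite quadratic $V_k$ then satisfies $\dot V_k+\|\mu_k\|^2\le C\|\mathbf w_k\|^2$. Adding these inequalities with the weight $1+\bar cN\|H\|^2$ proves internal stability and the bound. $\Box$

### A.2. Proof of Lemma 2

Identify $\mathcal R$ with $\mathbb C^r$ using an orthonormal basis. For $W\ge0$, $W\ne0$, put
$$
\mathcal A=\begin{bmatrix}A|_{\mathcal R}&-v\\0&0\end{bmatrix},\qquad\mathcal H=[I\ 0],\qquad\mathcal G=\mathsf E\,e^{-\mathcal A^*\tau}\mathcal H^*W\mathcal He^{-\mathcal A\tau}.
$$
Thus $\mathcal G$ represents $\mathsf E\,y(\tau)^*Wy(\tau)$ as a form in $(y,f)$. Integration by parts gives
$$
\mathcal G+h(\mathcal A^*\mathcal G+\mathcal G\mathcal A)=\mathcal H^*W\mathcal H.\tag{20}
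$$
The values of the step response of (5) span $\mathcal R$, so the last diagonal entry of $\mathcal G$ is positive. Hence the minimizing input $f=k_Wy$ and the minimum $y^*\Phi(W)y$ depend continuously on $W$. Completing the square gives
$$
\mathcal G=\mathcal H^*\Phi(W)\mathcal H+gg^*,\qquad g_{r+1}\ne0.\tag{21}
$$

Let $\mathcal T_k$ be the linear map $\mathsf E\,yy^*\mapsto\mathsf E\,y(\tau)y(\tau)^*$ under the feedback $f=ky$. It preserves the positive semidefinite cone. A linear map that preserves a proper cone has its spectral radius as an eigenvalue, with an eigenvector in that cone [15, Chapter 1, Theorem 3.2]. This eigenvalue is positive here, because $y(t)$ is continuous and $y(0)=y$. It remains to find $k$ with $\rho(\mathcal T_k)\le r/(r+1)$.

For $\varepsilon>0$, apply Brouwer's theorem to
$$
W\mapsto\frac{\Phi(W)+\varepsilon I}{\operatorname{tr}(\Phi(W)+\varepsilon I)}
$$
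on $\{W\ge0:\operatorname{tr}W=1\}$. We obtain $W_\varepsilon>0$ with $\Phi(W_\varepsilon)+\varepsilon I=\lambda_\varepsilon W_\varepsilon$. For $k=k_{W_\varepsilon}$ and $Z\ge0$,
$$
\operatorname{tr}\big(W_\varepsilon\mathcal T_k(Z)\big)=\operatorname{tr}\big(\Phi(W_\varepsilon)Z\big)\le\lambda_\varepsilon\operatorname{tr}(W_\varepsilon Z),
$$
so $\rho(\mathcal T_k)\le\lambda_\varepsilon$. Letting $\varepsilon\to0$ along a subsequence gives $W\ge0$ of unit trace with $\Phi(W)=\lambda_0W$ and $\rho(\mathcal T_{k_W})\le\lambda_0$. In particular, $\lambda_0>0$.

Let $s=\operatorname{rank}W$. By (21), $\mathcal G$ has rank $s+1$. Its kernel consists of the states whose output stays in $\operatorname{Ker}W$, and is therefore $\mathcal A$-invariant. On the quotient by this kernel, (21) provides coordinates in which $\mathcal G=I_{s+1}$ and $\lambda_0\mathcal H^*W\mathcal H=\mathrm{diag}(I_s,0)$. Let $\bar{\mathcal A}$ be the map induced by $\mathcal A$. Taking the trace of (20) in these coordinates gives
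$$
s+1+2h\operatorname{Re}\operatorname{tr}\bar{\mathcal A}=s/\lambda_0.\tag{22}
$$
The eigenvalues of $\bar{\mathcal A}$ have nonnegative real parts. Hence $\lambda_0\le s/(s+1)\le r/(r+1)$. $\Box$

### A.3. Proof of Lemma 5

Rescale time so that the eigenvalues $\lambda_1,\dots,\lambda_r$ of $A|_{\mathcal R}$ have real parts at least $2$. This changes $L$ only by an additive constant. In the basis defined by $\mathbf e_r=v$ and $\mathbf e_{j-1}=(\lambda_jI-A)\mathbf e_j$, the system becomes
$$
\dot y=\Lambda y+\mathbf e_rf,
$$
where $\Lambda$ is upper bidiagonal, with diagonal entries $-\lambda_j$ and superdiagonal entries $1$. We use the Euclidean norm in this basis. For $t\ge0$ we have $\|e^{\Lambda t}\|\le e^{-t}$ and
$$
|(e^{\Lambda t})_{il}|\le t^{l-i}\ \ (i\le l),\qquad|(e^{\Lambda t})_{jj}-1|\le Ct,\qquad|(e^{\Lambda t})_{j-1,j}-t|\le Ct^2.\tag{23}
$$

In this proof, $\|\cdot\|_2$ is the root mean square norm of a random vector. A *run* is a set of consecutive intervals. If its duration is $S$ and $T=\mathsf ES$, Minkowski's inequality gives $\|S\|_2\le\sqrt2\,T$ and $\|S^l\|_2\le CT^l$ for $l\le r+1$. All inputs below are of the kind allowed in the lemma.

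**Claim.** *For each $j\in\{1,\dots,r\}$ there are $\bar c_j\ge1$ and $\varepsilon_j>0$, independent of $L$, with the following property. Consider a run with $T\le\varepsilon_j$ that has at least $\bar c_jL^{r-j}$ intervals, each of mean at least $e^{-L}$. Then some input, depending only on this run, steers the state from $0$ to $P+\Delta$, where*
$$
P_i=0\ \ (i>j),\qquad\|P_j-1\|_2\le0.8,\qquad\|P_i\|_2\le\bar c_jT^{j-i}\ \ (i<j),\qquad\|\Delta\|_2\le e^{-L}.\tag{24}
$$

We call such an input a *$j$-pulse*, and argue by downward induction on $j$.

*Base case $j=r$.* Let the last interval have length $\tau$ and mean $h$. Use $f=1/(2h)$ on this interval and zero before it, and put $\Delta=0$. By (23),
$$
\|P_i\|_2\le Ch^{r-i},\qquad\|P_r-\tau/(2h)\|_2\le Ch.
$$
Since $\|\tau/(2h)-1\|_2=1/\sqrt2<0.71$ and $h\le T$, (24) holds for small $\varepsilon_r$.

*Inductive step from $j$ to $j-1$.* We make coordinate $j$ follow a slowly varying positive profile. Its integral then supplies the required value of coordinate $j-1$.

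Let $0<\eta\le1/16$, to be fixed below, and let $\bar l=\lceil6L/\ln(1+\eta)\rceil$. Define
$$
m_l=(1+\eta)^{-|l-\bar l-1|},\qquad1\le l\le2\bar l+1.
$$
Split the run into $2\bar l$ subruns, each with at least $\bar c_j(6L)^{r-j}$ intervals. For fixed $\eta$ this requires $O(L^{r-j+1})$ intervals. Let subrun $l$ have duration $S_l$ and mean duration $T_l$. If $T\le\varepsilon_j$, the claim with $6L$ in place of $L$ gives a $j$-pulse on this subrun, with outcome $P^l+\Delta^l$ and $\|\Delta^l\|_2\le e^{-6L}$. The triples $(S_l,P^l,\Delta^l)$ are independent.

On subrun $l$, apply its pulse multiplied by $a_l$, where
$$
u_1=m_1,\qquad a_l=m_{l+1}-u_l,\qquad u_{l+1}=e^{-\lambda_jS_l}u_l+a_lP^l_j.
$$
Both $u_l$ and $a_l$ depend only on earlier subruns. We show that, if $T$ is small enough in terms of $\eta$,
$$
\|u_l-m_l\|_2\le9\eta m_l,\qquad\|a_l\|_2\le10\eta m_l,\qquad\|u_l\|_2\le2m_l.\tag{25}
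$$
The first inequality implies the other two and holds for $l=1$. Moreover,
$$
u_{l+1}-m_{l+1}=a_l(P^l_j-1)+(e^{-\lambda_jS_l}-1)u_l.
$$
By independence, its norm is at most $(8\eta+CT)m_l$. If $CT\le\eta/4$, this is at most $8.25\eta(1+\eta)m_{l+1}\le9\eta m_{l+1}$. This proves (25).

Define vectors $g^l$, supported on the first $j-1$ coordinates, by
$$
g^l_i=(e^{\Lambda S_l})_{ij}u_l+a_lP^l_i,\qquad i<j.
$$
Put $S_{>l}=\sum_{k>l}S_k$ and $x=\sum_le^{\Lambda S_{>l}}g^l$. By linearity, the final state is $x+\tilde\Delta$, where
$$
\tilde\Delta=u_{2\bar l+1}\mathbf e_j-m_1e^{\Lambda S}\mathbf e_j+\sum_la_le^{\Lambda S_{>l}}\Delta^l.
$$
Since $m_1=m_{2\bar l+1}\le e^{-6L}$ and $\sum_lm_l\le1+2/\eta$, (25) gives $\|\tilde\Delta\|_2\le24e^{-6L}$.

From (23)–(25), with constants independent of $\eta$,
$$
\|g^l_i\|_2\le Cm_lT_lT^{j-1-i},\qquad\|g^l_{j-1}-m_lS_l\|_2\le C(T+\eta)m_lT_l.
$$
Let $Y=\sum_lm_lS_l$ and $\Theta=\mathsf EY=\sum_lm_lT_l$. Since $S_{>l}$ is independent of $g^l$, another application of (23) yields
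$$
\|x_i\|_2\le C\Theta T^{j-1-i}\quad(i<j),\qquad\|x_{j-1}-Y\|_2\le C(T+\eta)\Theta.
$$
Also $\mathsf EY^2\le2\Theta^2$, so $\|Y/(2\Theta)-1\|_2\le1/\sqrt2$.

Divide the whole input by the deterministic number $2\Theta$, and put $P=x/(2\Theta)$ and $\Delta=\tilde\Delta/(2\Theta)$. Fixing first $\eta$ and then $\varepsilon_{j-1}$ sufficiently small ensures $\|P_{j-1}-1\|_2\le0.8$. Finally, $\Theta\ge T_{\bar l+1}\ge e^{-L}$, so $\|\Delta\|_2\le12e^{-5L}\le e^{-L}$. The claim follows.

*Completion of the proof.* We may assume that $L$ exceeds any fixed constant, at the cost of changing $c$. Consider a run of $\lceil(\max_j\bar c_j)L^{r-1}\rceil$ intervals starting from a state $y$, and fix a small $\varepsilon\le\min_j\varepsilon_j$.

If $T\le\varepsilon$, apply the sum over $j$ of $-y_j$ times a $j$-pulse, whose outcome we denote by $P^{(j)}+\Delta^{(j)}$. By (23) and (24), the final state equals
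$$
\mathrm{diag}\big(1-P^{(1)}_1,\dots,1-P^{(r)}_r\big)\,y
$$
plus a term of root mean square norm at most $C(T+e^{-L})\|y\|$. For small $\varepsilon$ and large $L$, its root mean square norm is at most $0.9\|y\|$.

If $T>\varepsilon$, use zero input. With $h_k$ the means of the intervals in the run, the mean square of the final state is at most
$$
\mathsf Ee^{-2S}\,\|y\|^2=\prod_k(1+2h_k)^{-1}\|y\|^2\le(1+2\varepsilon)^{-1}\|y\|^2.
$$

In both cases the run contracts the mean square by a fixed factor smaller than one. Concatenate such runs, and use zero input on any remaining intervals. This proves the lemma. $\Box$

## References

[1] M. Deghat, V. Ugrinovskii, I. Shames, C. Langbort. Detection and mitigation of biasing attacks on distributed estimation networks. *Automatica* 99, 2019. arXiv:1810.04301.

[2] M. Deghat, V. Ugrinovskii, I. Shames, C. Langbort. Detection of biasing attacks on distributed estimation networks. *Proc. 55th IEEE CDC*, 2016. arXiv:1609.05300.

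[3] W. M. Haddad, V. Chellaboina, S. G. Nersesov. Vector dissipativity theory and stability of feedback interconnections for large-scale non-linear dynamical systems. *Int. J. Control* 77, 2004.

[4] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica* 47, 2011.

[5] V. Ugrinovskii, C. Langbort. Distributed $H_\infty$ consensus-based estimation of uncertain systems via dissipativity theory. *IET Control Theory Appl.* 5, 2011.

[6] V. Ugrinovskii. Conditions for detectability in distributed consensus-based observer networks. *IEEE Trans. Automat. Control* 58, 2013. arXiv:1303.6397.

[7] V. Ugrinovskii. Distributed $H_\infty$ estimation resilient to biasing attacks. arXiv:1906.07023, 2019.

[8] J. Jiao, H. L. Trentelman, M. K. Camlibel. $H_2$ and $H_\infty$ suboptimal distributed filter design for linear systems. arXiv:2002.02830, 2020.

[9] X. Peng, F. Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.

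[10] P. Seiler, A. Pant, K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control* 49, 2004.

[11] H. J. Kushner, L. Tobias. On the stability of randomly sampled systems. *IEEE Trans. Automat. Control* 14, 1969.

[12] D. Denardi Huff, M. Fiacchini, J. M. Gomes da Silva Jr. Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process. *IEEE Control Systems Letters* 6, 2022.

[13] J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* 52, 2007.

[14] H. Zhang, F. L. Lewis, A. Das. Optimal design for synchronization of cooperative systems: state feedback, observer and output feedback. *IEEE Trans. Automat. Control* 56, 2011.

[15] A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
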